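\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lin}{span}

\begin{document}

\title{First Approximation and a Kalman-Type Rank Test\\ in the Problem of Steering a Nonsmooth System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper studies the solvability of the two-point steering problem near a given motion of a system in $\R^n$ whose right-hand side is Lipschitz continuous and directionally differentiable, for instance quasidifferentiable. Controls are piecewise continuous and lie in a parallelepiped. The first approximation of such a system is positively homogeneous, but in general neither linear nor convex. It is proved that it nevertheless decides local controllability. Points near an equilibrium can be joined exactly, with a linear estimate of the control, if and only if the first approximation reaches every point from the origin. Along an arbitrary trajectory the former property holds on every time segment if and only if the latter does. For a given segment it suffices that the reachable cone of the first approximation be dense on each of $2n$ consecutive parts of the segment; one part is not enough. For arbitrarily small time at an equilibrium the criterion is reduced to at most $n$ finite-dimensional steps expressed through quasidifferentials. For a smooth system with an interior control these steps give Kalman's rank condition. For piecewise smooth systems passing this test, a derivative-free iteration converges geometrically to an exact steering control.
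\end{abstract}

\section{Introduction}

For a smooth control system, the possibility of joining points near a known motion is established by linearization. If the linearized system is controllable, the original one is locally controllable, and at an equilibrium this is checked by Kalman's rank condition \cite{LM,Coron}. If the right-hand side contains moduli, maxima or minima and the motion lies on their kinks, there is no linearization. There is still a directional derivative, which the quasidifferential calculus of Demyanov and Rubinov \cite{DR} computes. Fominyh \cite{Fom} used this calculus to construct a descent method for steering a quasidifferentiable system between two points, and stressed the value of conditions that can be checked pointwise. In that work the existence of a steering control is assumed, and convergence of the method is not guaranteed. This raises the question of whether the same first-order data determine the solvability of the problem.

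There is an obvious reason to doubt it. A nonlinear positively homogeneous map can cover the space by pieces that merely touch, and terms of higher order can pull these pieces apart. This does happen for control systems (Example~\ref{ex3}).

Let us review what is known. The theorems of Warga \cite{Warga} and Clarke \cite{Clarke} give local controllability when a generalized adjoint system has no nonzero solution satisfying the maximum condition. Frankowska \cite{Fr} places a convex cone inside a tangent cone to the graph of the velocity map, and deduces local controllability from that of the resulting convex process, for which a criterion is available \cite{AFO}. Bivas and Minkov \cite{BM} recently obtained a linearization theorem for nonautonomous inclusions by means of Clarke tangent cones. Set-valued Lie brackets give further conditions for driftless systems \cite{FGR}. All these conditions are only sufficient. Necessary and sufficient conditions are known for special classes: linear systems with constrained controls \cite{Brammer,Bianchini,Veliov}, systems that are linear on two half-spaces \cite{VK}, and certain conewise linear systems \cite{CHS}. Finally, controllability of continuously differentiable systems is stable under perturbations \cite{Sussmann,Grasse}. This does not apply to a first approximation, which is continuously differentiable only when it is linear.

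The present paper obtains an exact criterion in terms of the whole directional derivative, with no assumption of convexity, normality or piecewise linearity (Theorems~\ref{main}--\ref{equil}). For small time at an equilibrium the criterion becomes a necessary and sufficient rank test (Theorem~\ref{rank}).

The main proof raises the dimension of a family of endpoints by one at a time, returning to the base point between the steps. For smooth systems this scheme goes back to \cite{Krener,Sussmann,Grasse}; see also \cite{BCFS}. It rests there on the implicit function theorem, which is unavailable here. Nor can the rank of a map of low regularity be read off from the size of its image \cite{Kaufman}. The new idea is to alternate two operations. A degree argument produces one point at which the endpoint map has a derivative of higher rank. Homogeneity then allows us to magnify a neighborhood of this point and obtain, in the limit, a bi-Lipschitz copy of a whole Euclidean space, to which the degree argument applies again.

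\section{Basic Definitions and Notation}

Section 3 states the problem, and Section 4 relates the system to its first approximation. The controllability criteria are proved in Section 5 and put in pointwise form in Section 6. Section 7 describes an iteration for finding the control. Examples are collected in Section 8, and Sections 9 and 10 discuss and summarize the results.

We write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_n$ for the standard basis of $\R^n$, and put $\R^0=\{0\}$. The nearest-point projection onto a closed convex set $S$ is $P_S$. A cone is a set invariant under multiplication by positive numbers; it need not be convex. The smallest \emph{closed convex} cone containing $S$ is $\cone S$, and
$$S^+=\{p \mid \langle p,z\rangle\geqslant0\ \ \forall z\in S\}.$$
A step function is a piecewise constant function with finitely many pieces. A map $\psi$ is a bi-Lipschitz embedding if $c^{-1}|s-s'|\leqslant|\psi(s)-\psi(s')|\leqslant c|s-s'|$ for some $c>0$.

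A scalar function $\varphi$ is quasidifferentiable at a point \cite{DR} if its derivative at this point in every direction $z$ exists and equals
$$\max_{\eta\in\underline\partial\varphi}\langle\eta,z\rangle+\min_{\zeta\in\overline\partial\varphi}\langle\zeta,z\rangle$$
for some convex compact sets $\underline\partial\varphi$ (a subdifferential) and $\overline\partial\varphi$ (a superdifferential). Linear combinations of quasidifferentiable functions are quasidifferentiable.

Besides Brouwer's theorems on the fixed point and on invariance of domain, we use three standard facts.

\begin{enumerate}
\item[(F1)] A Lipschitz map $H:\R^k\to\R^n$, $k\leqslant n$, is differentiable almost everywhere. If its derivative has rank less than $k$ almost everywhere, then its image has zero $k$-dimensional Hausdorff measure \cite[3.1.6, 3.2.3]{Federer}.
\item[(F2)] Let $D\subset\R^k$ be a convex compact set with nonempty interior, and let $Q,Q_0:D\to\R^k$ be continuous. Suppose that $Q_0$ is smooth and takes the value $q$ at exactly one point, where its Jacobian is nonzero. If $q$ lies on none of the segments $[Q(z),Q_0(z)]$, $z\in\partial D$, then $Q(D)$ contains a neighborhood of $q$. This follows from homotopy invariance of the degree \cite[Ch.~1]{Deimling}.
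\item[(F3)] A Lipschitz map from a subset of $\R^n$ to $\R^k$ has a Lipschitz extension to $\R^n$ \cite[2.10.43]{Federer}.
\end{enumerate}

\section{Statement of the Problem}

We study the system
\begin{equation}\label{sys}
\dot x=f(x,u,t),\qquad x\in\R^n,\qquad u\in U=\prod_{i=1}^m[\underline u_i,\overline u_i].
\end{equation}
Admissible controls are piecewise continuous functions with values in $U$. Fix an admissible control $u^*$ and a corresponding trajectory $x^*$ on $[0,T]$. The following assumptions are in force throughout.

\begin{enumerate}
\item[(A1)] The function $f$ is continuous, and there are $r,L>0$ such that
$$|f(x,u,t)-f(x',u',t)|\leqslant L\big(|x-x'|+|u-u'|\big)$$
whenever $x,x'$ are within $r$ of $x^*(t)$ and $u,u'$ are within $r$ of $u^*(t)$.
\item[(A2)] For all $h\in\R^n$, $v\in\R^m$ and $t$ there exists the limit
$$F(h,v,t)=\lim_{\alpha\downarrow0}\frac1\alpha\Big(f(x^*(t)+\alpha h,u^*(t)+\alpha v,t)-f(x^*(t),u^*(t),t)\Big).$$
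\end{enumerate}
Assumption (A2) holds if the components of $f$ are quasidifferentiable in $(x,u)$.

\begin{definition}
System \eqref{sys} is \emph{controllable at a linear rate} on $[a,b]\subset[0,T]$ if there are $\kappa,\delta>0$ with the following property. Whenever $|\xi_0|+|\xi_1|\leqslant\delta$, some admissible control $u$ takes the system from $x^*(a)+\xi_0$ at time $a$ to $x^*(b)+\xi_1$ at time $b$ and satisfies
\begin{equation}\label{rate}
\|u-u^*\|_\infty\leqslant\kappa\big(|\xi_0|+|\xi_1|\big).
\end{equation}
If this is required only for $\xi_0=0$, the system is \emph{reachable at a linear rate} on $[a,b]$.
\end{definition}

Estimate \eqref{rate} is the one given by the classical linearization theorem. Without it no first-order criterion is possible: the equations $\dot x=u^3$ and $\dot x=u^2$ have the same derivative at the origin, and only the first is locally controllable.

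Let $K(t)$ be the cone of feasible directions of $U$ at $u^*(t)$. It is defined by the inequalities $v_i\geqslant0$ if $u_i^*(t)=\underline u_i$ and $v_i\leqslant0$ if $u_i^*(t)=\overline u_i$. The \emph{first approximation} of \eqref{sys} is the system
\begin{equation}\label{first}
\dot h=F(h,v,t),\qquad v(t)\in K(t),
\end{equation}
with bounded measurable controls. Let $R(a,b)$ be the set of points reached by \eqref{first} at time $b$ from $h(a)=0$. Let $N(a,b)$ be the set of points $h(a)$ from which \eqref{first} can be brought to $h(b)=0$. Both sets are cones, since $F$ is positively homogeneous in $(h,v)$.

By the \emph{equilibrium case} we mean that $f$ does not depend on $t$ and $x^*,u^*$ are constant. Then $F$ and $K$ do not depend on $t$, and $T>0$ may be arbitrary.

\medskip
\noindent{\bf Local Steering Problem.} Determine from system \eqref{first} alone whether system \eqref{sys} is controllable at a linear rate.

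\section{Reduction to the First Approximation}

We include \eqref{sys} and \eqref{first} in one family of systems with unconstrained controls. For $|\xi|\leqslant r$ and $|w|\leqslant r$ put
$$g(\xi,w,t)=f\big(x^*(t)+\xi,P_U(u^*(t)+w),t\big)-f\big(x^*(t),u^*(t),t\big).$$
Extend $g$ to all $\xi,w$ by first projecting them onto these balls. Define
$$F_\alpha(h,v,t)=\frac1\alpha\,g(\alpha h,\alpha v,t)\quad(\alpha>0),\qquad F_0(h,v,t)=F(h,P_{K(t)}v,t).$$
For fixed $t,v$ and small $\alpha$ we have $P_U(u^*(t)+\alpha v)=u^*(t)+\alpha P_{K(t)}v$. Hence $F_\alpha\to F_0$ pointwise. All the functions $F_\alpha$, $\alpha\geqslant0$, are measurable in $t$, vanish at $(h,v)=0$, and satisfy the inequality in (A1) globally.

For a bounded measurable $v:[a,b]\to\R^m$, let $\Phi^\alpha_{a,b}(h_0,v)$ be the value at time $b$ of the solution of
$$\dot h=F_\alpha(h,v(t),t),\qquad h(a)=h_0.$$
For $\alpha=0$ this system has the same trajectories as \eqref{first}, and we omit the superscript. We also omit the subscripts when the segment is clear.

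\begin{lemma}\label{flow}
Put $\Lambda=e^{L(b-a)}$. The following statements hold.
\begin{enumerate}
\item[1)] The map $\Phi^\alpha(\cdot,v)$ is a bijection of $\R^n$, and both it and its inverse have Lipschitz constant $\Lambda$. The map $h\mapsto\Phi^\alpha(h,v)-h$ has Lipschitz constant $\Lambda-1$.
\item[2)] $|\Phi^\alpha(h,v)-\Phi^\alpha(h,v')|\leqslant L\Lambda\|v-v'\|_{L^1}$.
\item[3)] $\Phi^\alpha(0,0)=0$, and $\Phi^\alpha(\lambda h,\lambda v)=\lambda\Phi^{\alpha\lambda}(h,v)$ for $\lambda>0$.
\item[4)] For every $k$, $\Phi^\alpha(h,v)\to\Phi(h,v)$ as $\alpha\downarrow0$, uniformly over $|h|\leqslant k$, $\|v\|_\infty\leqslant k$.
\item[5)] For $|h|\leqslant k$, $\|v\|_\infty\leqslant k$ and $0<\alpha\leqslant\alpha_0(k)$, the function $x^*(t)+\alpha\Phi^\alpha_{a,t}(h,v)$ is the unique trajectory of \eqref{sys} that starts at $x^*(a)+\alpha h$ and corresponds to the control $P_U(u^*+\alpha v)$.
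\end{enumerate}
\end{lemma}

\begin{proof}
Statements 1) and 2) follow from Gronwall's inequality, applied in both directions of time. Statement 3) follows from the identity $F_\alpha(\lambda h,\lambda v,t)=\lambda F_{\alpha\lambda}(h,v,t)$.

The trajectories in 4) and 5) are bounded by a number $k'\geqslant k$ independent of $\alpha$. This gives 5) when $\alpha k'<r$. Let $\omega_\alpha(t)$ be the maximum of $|F_\alpha-F_0|$ over $|h|,|v|\leqslant k'$. Then $\omega_\alpha(t)\leqslant4Lk'$. Also $\omega_\alpha(t)\to0$, because the functions converge pointwise and have a common Lipschitz constant. By Gronwall's inequality and dominated convergence,
$$|\Phi^\alpha(h,v)-\Phi(h,v)|\leqslant\Lambda\int_a^b\omega_\alpha(t)\,dt\to0. \qedhere$$
\end{proof}

It is essential that the constants in statement 1) do not depend on the size of the control. Since step functions are dense in $L^1$, statements 1) and 2) also show that the closures of $R(a,b)$ and $N(a,b)$ do not change if only step functions $v$ are used in $\Phi$.

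\begin{lemma}\label{nec}
If \eqref{sys} is reachable at a linear rate on $[a,b]$, then $R(a,b)$ is dense in $\R^n$.
\end{lemma}

\begin{proof}
Fix $h_1\in\R^n$. For small $\alpha$ take a control $u_\alpha$ corresponding to $\xi_0=0$, $\xi_1=\alpha h_1$, and put $v_\alpha=(u_\alpha-u^*)/\alpha$. Then $\|v_\alpha\|_\infty\leqslant\kappa|h_1|$. By Lemma~\ref{flow}, $\Phi^\alpha(0,v_\alpha)=h_1$ for small $\alpha$, and therefore $\Phi(0,v_\alpha)\to h_1$.
\end{proof}

\section{Necessary and Sufficient Controllability Conditions}

To pass in the opposite direction we need controls that depend continuously on the target. Fix the initial time $a$. A \emph{family of controls} on $[a,t]$ is a map $s\mapsto v_s$ from a compact subset of $\R^d$ to the step functions $[a,t]\to\R^m$ that is continuous in the norm of $L^1$ and bounded in the norm of $L^\infty$.

\begin{definition}
A continuous map $\psi:\R^d\to\R^n$ is \emph{realizable at time $t$} if for every compact $S\subset\R^d$ and every $\varepsilon>0$ there is a family of controls on $[a,t]$ such that
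$$|\Phi_{a,t}(0,v_s)-\psi(s)|\leqslant\varepsilon\qquad\forall s\in S.$$
\end{definition}

The bound on the controls may depend on $S$ and $\varepsilon$. The zero map of $\R^0$ is realizable at time $a$. We shall use three rules.

\begin{enumerate}
\item[(R1)] A locally uniform limit of maps realizable at time $t$ is realizable at time $t$.
\item[(R2)] If $\psi$ is realizable at time $t$, then so is $c\,\psi\circ\theta$ for every $c>0$ and every continuous $\theta:\R^{d'}\to\R^d$.
\item[(R3)] If $\psi$ is realizable at time $t$ and $w$ is a step function on $[t,t']$, then the map $(s,\lambda)\mapsto\Phi_{t,t'}(\psi(s),\lambda w)$ of $\R^{d+1}$ is realizable at time $t'$.
\end{enumerate}
The first rule is immediate. For the second, use the controls $c\,v_{\theta(s)}$ and homogeneity. For the third, continue $v_s$ by $\lambda w$ and apply statement 1) of Lemma~\ref{flow}.

The next lemma gains one dimension at a single point.

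\begin{lemma}\label{raise}
Let $0\leqslant d<n$, and let $\psi:\R^d\to\R^n$ be a bi-Lipschitz embedding with $\psi(0)=0$ that is realizable at time $t$. Suppose that $N(t,t')\not\subset\psi(\R^d)$. Then some map $H:\R^{d+1}\to\R^n$ realizable at time $t'$ has an injective derivative at some point.
\end{lemma}

\begin{proof}
The set $\psi(\R^d)$ is closed. Hence there are a point $z\notin\psi(\R^d)$ and a step function $w$ with $\Phi_{t,t'}(z,w)=0$. Put
$$H(s,\lambda)=\Phi_{t,t'}(\psi(s),\lambda w).$$
This map is realizable by (R3) and Lipschitz by Lemma~\ref{flow}. The map $H(\cdot,0)$ is a bi-Lipschitz embedding and $H(0,0)=0$. Consequently $|H(s,\lambda)|\to\infty$ as $|s|\to\infty$, uniformly in $\lambda\in[0,1]$. Moreover, $H(s,1)\neq0$ for all $s$, because $z$ is the only point that $w$ brings to the origin.

Choose a closed ball $B\subset\R^d$ centered at the origin, of radius $\rho$ so large that $H$ does not vanish on
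$$\Gamma=(B\times\{1\})\cup(\partial B\times[0,1]).$$
(For $d=0$ the ball is a point and $\partial B$ is empty.) Put
$$\sigma=\min_\Gamma|H|>0,\qquad \chi(h)=\max\{0,1-|h|/\sigma\}.$$
By (F3) there is a Lipschitz map $\Theta:\R^n\to\R^d$ with $\Theta(H(s,0))=s$ for all $s$. On the cylinder $D=B\times[0,1]$ consider the two maps into $\R^{d+1}$
$$Q(s,\lambda)=\big(\Theta(H(s,\lambda)),\ \chi(H(s,\lambda))\big),\qquad
Q_0(s,\lambda)=\big(s,\ (1-\lambda)(1-|s|^2/\rho^2)\big).$$
Let $q=(0,1/2)$. The map $Q_0$ takes the value $q$ only at $(0,1/2)$, with Jacobian $-1$.

The boundary of $D$ is $\Gamma\cup(B\times\{0\})$. On $\Gamma$ the last coordinates of both $Q$ and $Q_0$ vanish. On $B\times\{0\}$ the first $d$ coordinates of both maps form the vector $s$, and at $s=0$ both last coordinates equal $1$. So $q$ lies on no segment joining the values of $Q$ and $Q_0$ at a boundary point. By (F2), $Q(D)$ has nonempty interior in $\R^{d+1}$.

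Since $Q(D)$ is a Lipschitz image of $H(D)$, the set $H(D)$ has positive $(d+1)$-dimensional Hausdorff measure. By (F1), $H$ has a derivative of rank $d+1$ at some point.
\end{proof}

The map $H$ need not be injective near that point. The following lemma restores injectivity by magnification.

\begin{lemma}\label{magnify}
Let $H:\R^k\to\R^n$ be realizable at time $t$ and have an injective derivative $A$ at a point $s_0$. Suppose that $y=H(s_0)\in\cl N(t,t')$. Then some bi-Lipschitz embedding $\psi:\R^k\to\R^n$ with $\psi(0)=0$ is realizable at time $t'$.
\end{lemma}

\begin{proof}
For $j=1,2,\dots$ the point $jy$ belongs to the cone $\cl N(t,t')$. By Lemma~\ref{flow} there is a step function $w_j$ with $|\Phi_{t,t'}(jy,w_j)|\leqslant1/j$. The maps
$$\Psi_j(h)=\Phi_{t,t'}(jy+h,w_j)$$
are bi-Lipschitz with a common constant, and $\Psi_j(0)\to0$. By the Arzel\`a--Ascoli theorem a subsequence converges locally uniformly to a bi-Lipschitz embedding $\Psi:\R^n\to\R^n$ with $\Psi(0)=0$.

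By (R2) and (R3), the maps
$$s\mapsto\Phi_{t,t'}\big(jH(s_0+s/j),w_j\big)=\Psi_j\big(j(H(s_0+s/j)-y)\big)$$
are realizable at time $t'$. Along the subsequence they converge locally uniformly to $\psi(s)=\Psi(As)$. This is a bi-Lipschitz embedding with $\psi(0)=0$, and it is realizable by (R1).
\end{proof}

\begin{lemma}\label{close}
Suppose that a bi-Lipschitz embedding $\psi:\R^n\to\R^n$ is realizable at time $b$. Then \eqref{sys} is controllable at a linear rate on $[a,b]$, and \eqref{first} joins any two points on $[a,b]$.
\end{lemma}

\begin{proof}
The image of $\psi$ is closed, and it is open by invariance of domain. Thus $\psi$ is a homeomorphism onto $\R^n$, and by (R2) the identity map is realizable. Take a family of controls such that
$$|\Phi(0,v_s)-s|\leqslant1/4,\qquad\|v_s\|_\infty\leqslant k\qquad\text{for }|s|\leqslant1.$$
For all small $\alpha\geqslant0$ we have $|\Phi^\alpha(0,v_s)-\Phi(0,v_s)|\leqslant1/4$. Let $|h_0|,|h_1|\leqslant1/(4\Lambda)$. By Lemma~\ref{flow} the map
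$$s\mapsto s-\Phi^\alpha(h_0,v_s)+h_1$$
is continuous and takes the unit ball into itself. At a fixed point of this map, $\Phi^\alpha(h_0,v_s)=h_1$.

For $\alpha=0$ this and homogeneity give the statement about \eqref{first}. Now let $\xi_0,\xi_1$ be small and not both zero. Put $\alpha=4\Lambda(|\xi_0|+|\xi_1|)$ and $h_i=\xi_i/\alpha$. The control $P_U(u^*+\alpha v_s)$ is admissible and joins the required points by statement 5) of Lemma~\ref{flow}. It satisfies \eqref{rate} with $\kappa=4\Lambda k$. If $\xi_0=\xi_1=0$, take $u^*$.
\end{proof}

\begin{theorem}\label{main}
Let $a=t_0<t_1<\dots<t_{2n}=b$. Suppose that all the cones $R(t_{j-1},t_j)$, $j=1,\dots,2n$, are dense in $\R^n$, or that all the cones $N(t_{j-1},t_j)$ are dense in $\R^n$. Then system \eqref{sys} is controllable at a linear rate on $[a,b]$, and system \eqref{first} joins any two points on $[a,b]$.
\end{theorem}

\begin{proof}
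Reversal of time interchanges the two hypotheses and preserves the conclusion. So we may assume that the cones $N(t_{j-1},t_j)$ are dense.

We show by induction on $d=0,\dots,n$ that a bi-Lipschitz embedding $\psi:\R^d\to\R^n$ with $\psi(0)=0$ is realizable at time $t_{2d}$. For $d=0$ this is clear. If $d<n$, the closed set $\psi(\R^d)$ has Lebesgue measure zero, so it does not contain $N(t_{2d},t_{2d+1})$. Apply Lemma~\ref{raise} on $[t_{2d},t_{2d+1}]$ and then Lemma~\ref{magnify} on $[t_{2d+1},t_{2d+2}]$. This gives the statement for $d+1$. For $d=n$, Lemma~\ref{close} completes the proof.
\end{proof}

Two criteria follow.

\begin{theorem}\label{traj}
The following statements are equivalent:
\begin{enumerate}
\item[1)] system \eqref{sys} is controllable at a linear rate on every segment $[a,b]\subset[0,T]$, $a<b$;
\item[2)] system \eqref{sys} is reachable at a linear rate on every such segment;
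\item[3)] $R(a,b)$ is dense in $\R^n$ for every such segment;
\item[4)] system \eqref{first} joins any two points on every such segment.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 1) implies 2), and 4) implies 3). By Lemma~\ref{nec}, 2) implies 3). Dividing a segment into $2n$ parts and applying Theorem~\ref{main}, we obtain 1) and 4) from 3).
\end{proof}

\begin{theorem}\label{equil}
In the equilibrium case the following statements are equivalent:
\begin{enumerate}
\item[1)] system \eqref{sys} is controllable at a linear rate on $[0,T]$ for some $T$;
\item[2)] system \eqref{sys} is reachable at a linear rate on $[0,T]$ for some $T$;
\item[3)] $R(0,T)$ is dense in $\R^n$ for some $T$;
\item[4)] system \eqref{first} reaches every point from the origin, in a time that may depend on the point;
\item[5)] system \eqref{first} brings every point to the origin, in a time that may depend on the point.
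\end{enumerate}
\end{theorem}

\begin{proof}
As before, 1) implies 2), and 2) implies 3). If 3) holds, Theorem~\ref{main} with $t_j=jT$ gives 1), 4) and 5).

Suppose that 5) holds. We repeat the induction of Theorem~\ref{main}, choosing the times as we go. Let $\psi:\R^d\to\R^n$, $d<n$, be the embedding realizable at time $t$. A point outside $\psi(\R^d)$ belongs to $N(t,t')$ for some $t'>t$, so Lemma~\ref{raise} gives a map $H$ with an injective derivative at a point $s_0$. The point $H(s_0)$ belongs to $N(t',t'')$ for some $t''>t'$, so Lemma~\ref{magnify} applies. After $n$ steps Lemma~\ref{close} gives 1). Replacing $f$ by $-f$, we see that 4) also implies 1).
\end{proof}

\section{Pointwise Rank Conditions}

We now express density of the reachable cones through the values of $F$. First we give a sufficient condition along a trajectory. Its proof uses saturation by fast controls, in the spirit of \cite{JK,AS}. For linear systems the vectors occurring in it are those of the test of Silverman and Meadows \cite{SM}.

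\begin{theorem}\label{point}
Let $\Delta$ be an open interval on which $K(t)=K$ is constant and all the functions $F(h,v,\cdot)$ are continuous. Let $y_1,\dots,y_n:\Delta\to\R^n$ be continuously differentiable and form a basis at each $t$. Denote by $Y_j$ the set of linear combinations of $y_1,\dots,y_j$ with constant coefficients, and put $Y_0=\{0\}$. Suppose that
\begin{equation}\label{frame}
\pm y_j(t)\in\cone\big\{y(t),\ F(y(t),v,t)-\dot y(t)\ \big|\ y\in Y_{j-1},\ v\in K\big\}
\end{equation}
for all $t\in\Delta$ and $j=1,\dots,n$. Then \eqref{sys} is controllable at a linear rate on every segment $[a,b]\subset\Delta$, $a<b$.
\end{theorem}

\begin{proof}
Let $J(t)$ be the set of vectors $z$ such that $\dist(z,R(t',t''))\to0$ as $t',t''\to t$ with $t'<t''$. One of the two times may equal $t$. The set $J(t)$ is a closed cone containing the origin. By Lemma~\ref{flow},
\begin{equation}\label{shift}
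|\Phi_{t',t''}(h,v)-h-\Phi_{t',t''}(0,v)|\leqslant\big(e^{L(t''-t')}-1\big)|h|.
\end{equation}
Thus on a short segment every control acts almost as a translation. Using two controls on the two halves of a segment, we see that $J(t)$ is closed under addition, and hence convex.

Let $y$ be continuously differentiable with $\pm y(t)\in J(t)$ for all $t\in\Delta$, and let $v\in K$. Fix $t'<t''$ in $\Delta$ and a small $\delta>0$, and apply three controls in succession:
\begin{itemize}
\item on $[t',t'+\delta]$, a control taking the origin to $y(t')+o(1)$;
\item on $[t'+\delta,t''-\delta]$, the constant control $v$;
\item on $[t''-\delta,t'']$, a control that would take the origin to $-y(t'')+o(1)$.
\end{itemize}
Here $o(1)\to0$ as $\delta\downarrow0$. Letting $\delta\downarrow0$ and using \eqref{shift} on the last segment, we get
$$\Phi_{t',t''}(y(t'),v)-y(t'')\in\cl R(t',t'').$$
Divide this vector by $t''-t'$, which keeps it in the same cone, and let $t',t''\to t$. We obtain $F(y(t),v,t)-\dot y(t)\in J(t)$.

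Condition \eqref{frame} now gives, by induction on $j$, that $\pm y_j(t)\in J(t)$ for all $j$ and $t$. Hence $J(t)=\R^n$. The system can rest at the origin, so $R(t',b)\subset R(a,b)$ for $a<t'<b$. Therefore $R(a,b)$ is dense for every $[a,b]\subset\Delta$, and Theorem~\ref{main} applies.
\end{proof}

In the equilibrium case define subspaces $E_k$ and closed convex cones $C_k$ by
\begin{equation}\label{rec}
E_0=\{0\},\qquad C_{k+1}=\cone\{F(h,v)\mid h\in E_k,\ v\in K\},\qquad E_{k+1}=C_{k+1}\cap(-C_{k+1}).
\end{equation}
By induction $E_k\subset E_{k+1}$. Once two consecutive subspaces coincide the sequence is constant, so $E_{n+1}=E_n$. Recursions of this kind are known for linear systems with constrained controls and for systems linear on two half-spaces \cite{Bianchini,Veliov,VK}.

\begin{theorem}\label{rank}
In the equilibrium case, system \eqref{sys} is controllable at a linear rate on $[0,T]$ for every $T>0$ if and only if
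\begin{equation}\label{kalman}
\dim E_n=n.
\end{equation}
If \eqref{kalman} fails, then for all small $T$ the system is not even reachable at a linear rate on $[0,T]$.
\end{theorem}

\begin{proof}
Suppose that \eqref{kalman} holds. Take a basis of $E_1$, extend it to a basis of $E_2$, and so on. The resulting constant vectors $y_1,\dots,y_n$ satisfy \eqref{frame}, and Theorem~\ref{point} applies.

Suppose that $E=E_n\neq\R^n$. Let $\Pi$ be the orthogonal projection onto $E^\perp$. Since $E=C_{n+1}\cap(-C_{n+1})$, the set $C=\Pi C_{n+1}=C_{n+1}\cap E^\perp$ is a closed convex cone containing no line. The convex hull of its unit vectors is therefore compact and does not contain the origin. By separation there are a unit vector $p\in E^\perp$ and a number $c>0$ such that
$$\langle p,z\rangle\geqslant c|z|\qquad\forall z\in C.$$
(If $C=\{0\}$, any such $p$ and $c$ will do.)

Let $h$ be a trajectory of \eqref{first} with control $v$ and $h(0)=0$. Put
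$$z(t)=\Pi h(t),\qquad w(t)=\Pi F(h(t)-z(t),v(t)),\qquad W=\int_0^T|w(t)|\,dt.$$
As $h(t)-z(t)\in E$, we have $w(t)\in C$. Also $|\dot z-w|\leqslant L|z|$, so Gronwall's inequality gives $|z(t)|\leqslant We^{Lt}$. Consequently
$$\langle p,h(T)\rangle=\langle p,z(T)\rangle\geqslant cW-L\int_0^TWe^{Lt}\,dt=W\big(c+1-e^{LT}\big).$$
If $e^{LT}\leqslant1+c$, the cone $R(0,T)$ lies in a half-space. It remains to apply Lemma~\ref{nec}.
\end{proof}

\begin{remark}
If $F(h,v)=Ah+Bv$ and $K=\R^m$, then $E_k$ is the image of the matrix $[B,AB,\dots,A^{k-1}B]$, and \eqref{kalman} is Kalman's condition. If $f$ is a finite superposition of maxima, minima and continuously differentiable functions, then $F$ is piecewise linear. Each cone $C_k$ is then generated by finitely many vectors, and \eqref{kalman} is checked in finitely many arithmetic operations and comparisons.
\end{remark}

\begin{remark}
Let the components of $f$ be quasidifferentiable at $(x^*,u^*)$. Then $E_{k+1}$ is the orthogonal complement of the set of vectors $p\in\R^n$ satisfying
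\begin{equation}\label{qd}
-\overline\partial\langle p,f\rangle\subset\underline\partial\langle p,f\rangle-(E_k\times K)^+.
\end{equation}
Indeed, $E_{k+1}=(C_{k+1}^+)^\perp$, and $p\in C_{k+1}^+$ means that $\langle p,F\rangle\geqslant0$ on $E_k\times K$. Equivalently, for each $\zeta\in\overline\partial\langle p,f\rangle$ the support function of $\underline\partial\langle p,f\rangle+\zeta$ is nonnegative on $E_k\times K$. By separation this holds exactly when that compact set meets $(E_k\times K)^+$.

Inclusion \eqref{qd} is the usual quasidifferential condition for a minimum on a cone \cite{DR}. Thus the test consists of finite-dimensional inclusions of the kind used in \cite{Fom}, and involves no adjoint differential inclusion.
\end{remark}

\section{Method of Successive Approximations}

Call a continuous function \emph{piecewise smooth} if at each point it coincides with one of finitely many fixed continuously differentiable functions. Finite superpositions of maxima, minima and smooth functions have this property. For such systems the control can be found by a contraction. As in Coron's return method \cite{Coron}, we vary a small loop through the equilibrium.

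Consider the equilibrium case, and put $e_0=-(e_1+\dots+e_n)$ and $\tau=T/(n+1)$. Let $v_0,\dots,v_n$ be step functions on $[0,\tau]$. For $s\in\R^n$, $|s|\leqslant1/2$, let $V_s$ be the concatenation of
$$v_0,\quad(1+s_1)v_1,\quad\dots,\quad(1+s_n)v_n.$$
Given endpoints $x_0,x_T$, put $\alpha=8(|x_0-x^*|+|x_T-x^*|)$. Let $x(T;s)$ be the endpoint of the trajectory of \eqref{sys} that starts at $x_0$ under the control $P_U(u^*+\alpha V_s)$. The method is
\begin{equation}\label{iter}
s_{(0)}=0,\qquad s_{(k+1)}=s_{(k)}-\frac1\alpha\big(x(T;s_{(k)})-x_T\big).
\end{equation}
Each step requires one integration of the system.

\begin{theorem}\label{method}
Let the components of $f$ be piecewise smooth near the equilibrium, let \eqref{kalman} hold, and let $0<q<1$. For every sufficiently small $T$ there are step functions $v_0,\dots,v_n$ and a number $\alpha_0>0$ with the following property. For all endpoints with $0<\alpha\leqslant\alpha_0$, sequence \eqref{iter} converges to a point $s$ with $x(T;s)=x_T$, and
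$$|x(T;s_{(k)})-x_T|\leqslant\alpha q^k.$$
\end{theorem}

\begin{proof}
We first show that for any $\ell,\eta>0$ and all sufficiently small $\beta,\beta'>0$,
\begin{equation}\label{semi}
|F_\beta(z)-F_{\beta'}(z)|\leqslant\eta\,|\ln\beta-\ln\beta'|\qquad\text{for }z=(h,v),\ |z|\leqslant\ell.
\end{equation}
This is a form of semismoothness \cite{Mifflin}. Since $P_U$ is piecewise affine, each component $g_i$ of $g$ is piecewise smooth near the origin. Sufficiently close to the origin only pieces $\gamma$ with $\gamma(0)=0$ are used. For almost every small $\beta$, the value and the derivative of the Lipschitz function $\beta\mapsto g_i(\beta z)$ coincide with those of $\beta\mapsto\gamma(\beta z)$ for one of these pieces. For such $\beta$,
$$\beta\frac{d}{d\beta}\frac{g_i(\beta z)}\beta=\langle\nabla\gamma(\beta z),z\rangle-\frac{\gamma(\beta z)}\beta.$$
The right-hand side tends to zero as $\beta\downarrow0$, uniformly in $|z|\leqslant\ell$. Integration gives \eqref{semi}.

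Let $\varepsilon\in(0,1)$, to be chosen in terms of $n$ and $q$, and let $e^{L\tau}-1\leqslant\varepsilon$. By Theorem~\ref{rank} and Lemma~\ref{nec} there are step functions with $|\Phi_{0,\tau}(0,v_i)-e_i|<\varepsilon$, $i=0,\dots,n$. Write
$$\Phi^\beta_{0,\tau}(h,v_i)=h+e_i+r_{i,\beta}(h).$$
For small $\beta$ the map $r_{i,\beta}$ has Lipschitz constant $\varepsilon$, and $|r_{i,\beta}(0)|\leqslant\varepsilon$. By statement 3) of Lemma~\ref{flow},
\begin{equation}\label{stage}
\Phi^\alpha_{0,\tau}(h,\lambda v_i)=h+\lambda e_i+\lambda\,r_{i,\alpha\lambda}(h/\lambda),\qquad\lambda\in[1/2,3/2].
\end{equation}
The norm of the last term is at most $\varepsilon(\lambda+|h|)$.

Put $h_0=(x_0-x^*)/\alpha$ and $h_1=(x_T-x^*)/\alpha$, so that $|h_0|,|h_1|\leqslant1/8$. When the $n+1$ maps \eqref{stage} are applied in succession to $h_0$, all intermediate points are bounded by a number $M$ depending only on $n$. By \eqref{semi} and Gronwall's inequality, for small $\beta,\beta'$ we also have
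$$|r_{i,\beta}(h)-r_{i,\beta'}(h)|\leqslant\varepsilon|\ln\beta-\ln\beta'|\qquad\text{for }|h|\leqslant2M.$$
Hence, for small $\alpha$, the last term of \eqref{stage} is Lipschitz in $(\lambda,h)$ on $[1/2,3/2]\times\{|h|\leqslant M\}$, with a constant at most $\varepsilon$ times a number depending only on $n$. In particular, the intermediate points are Lipschitz in $s$ with a constant depending only on $n$.

Add the $n+1$ increments and use $e_0+\dots+e_n=0$. We get
$$\Phi^\alpha_{0,T}(h_0,V_s)=h_0+s+Z(s),$$
where the norm and the Lipschitz constant of $Z$ on the ball $|s|\leqslant1/2$ do not exceed $c_n\varepsilon$, and $c_n$ depends only on $n$. Choose $\varepsilon$ with $c_n\varepsilon\leqslant\min\{q,1/4\}$. Iteration \eqref{iter} takes the form
$$s_{(k+1)}=h_1-h_0-Z(s_{(k)}).$$
This is a contraction of the ball into itself with constant $q$, and its fixed point solves the steering problem. Finally, $|x(T;s_{(k)})-x_T|=\alpha|s_{(k+1)}-s_{(k)}|\leqslant\alpha q^k$.
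\end{proof}

\section{Examples}

In all the examples $x^*=0$, $u^*=0$ and $|u_i|\leqslant1$.

\begin{example}\label{ex1}
Consider the system
$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=|x_1|-|x_2|,\qquad\dot x_4=|x_3|-\min\{|x_1|,|x_2|\}.$$
Here $E_1=\lin\{e_1,e_2\}$. With $v=0$, the points $h=e_1$, $e_2$, $e_1+e_2$ give the velocities $e_3$, $-e_3$, $-e_4$. The fourth component of $F$ is nonpositive for $h\in E_1$. Thus $C_2=\{h_4\leqslant0\}$ and $E_2=\lin\{e_1,e_2,e_3\}$. The point $h=e_3$ gives the velocity $e_4$, so $E_3=\R^4$. By Theorem~\ref{rank} the system is controllable at a linear rate in any time. This remains true after any Lipschitz term of order $o(|x|+|u|)$ is added to the right-hand side.

The adjoint and convex tests give no conclusion here, even without such a term. The constant vector $p=e_3$ solves Clarke's adjoint inclusion and satisfies the maximum condition. Further, suppose that a convex cone lies in the set of pairs $(h,F(h,v))$. Then $|h_1|-|h_2|$ is additive on the closure of the projection of this cone onto the $h$-space. That closure is therefore not $\R^4$, and the corresponding convex process is not controllable.
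\end{example}

\begin{example}
Consider the system
$$\dot x_1=u,\qquad\dot x_2=x_1,\qquad\dot x_3=|x_1|-|x_2|,$$
again with an arbitrary Lipschitz term of order $o(|x|+|u|)$ added. We have $E_1=\lin\{e_1\}$, $C_2=\{h_3\geqslant|h_2|\}$ and $E_2=E_1$. So the system is not controllable at a linear rate in small time.

It is controllable at a linear rate in sufficiently large time. To see this, consider loops of the pair $(h_1,h_2)$ that start and end at the origin. A nonzero loop of duration less than one increases $h_3$, because $\int|h_2|<\int|h_1|$ along it. A loop that rests long enough at $(0,1)$ decreases $h_3$. By homogeneity, loops produce every increment of $h_3$. The pair $(h_1,h_2)$ is controllable, so the first approximation reaches every point from the origin, and Theorem~\ref{equil} applies.
\end{example}

\begin{example}\label{ex3}
This example shows that a single segment does not suffice in Theorem~\ref{main}. On $[0,3\pi]$ put
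$$\theta_1(t)=\frac\pi2\max\{\sin t,0\},\qquad\theta_2(t)=\max\{-\sin t,0\},$$
$$\sigma(y,u)=\max\{-|u|,\min\{y,|u|\}\},\qquad\mu(x)=\max\{0,1-|x|^2\}.$$
Consider the quasidifferentiable system in the plane
$$\dot x_1=-\theta_1(t)\mu(x)\sigma(x_2,u)+\theta_2(t)u,\qquad\dot x_2=\theta_1(t)\mu(x)\sigma(x_1,u).$$
Its first approximation is obtained by replacing $\mu$ by $1$. On $[0,\pi]$ and on $[2\pi,3\pi]$ a large control rotates the state of the first approximation, while the zero control leaves it at rest. In this way any angle in $[0,\pi]$ can be obtained. On $[\pi,2\pi]$ the state can be shifted horizontally by any amount. So any point can be turned onto the horizontal axis, moved along it, and turned onto any target. The first approximation joins any two points on $[0,3\pi]$.

Now let the original system start at the origin and end at a point of norm $\rho\in(0,1)$. It stays at the origin until time $\pi$, and on the horizontal axis until time $2\pi$. On the last segment $|\dot x|\leqslant\theta_1|x|$, so $|x(t)|\geqslant\rho e^{-\pi}$. The angular velocity lies between $0$ and $\theta_1\mu(x)$. Hence the polar angle increases by at most $\pi-\eta$, where $\eta=\pi\rho^2e^{-2\pi}$. The point with norm $\rho$ and polar angle $\pi-\eta/2$ is therefore not reachable. The reachable set contains no neighborhood of the origin.
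\end{example}

\section{Discussion}

Example~\ref{ex3} shows that the results do not follow from surjectivity of the directional derivative of the endpoint map. The proof also uses the possibility of applying controls one after another, and the fact that their flows are bi-Lipschitz uniformly in the control. Together with homogeneity, these properties turn approximate reachability from a single point into exact controllability that survives higher-order terms.

The conditions of Theorems~\ref{traj}, \ref{equil} and \ref{rank} are necessary as well as sufficient. Under (A1) and (A2) they are therefore implied by every other condition that guarantees the same conclusions. Example~\ref{ex1} shows that they hold in cases that the adjoint and convex tests miss. They use the derivative only at the given motion, so no continuity of the quasidifferential with respect to $(x,u)$ is needed.

The results have the following limitations.

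1) The number $2n$ in Theorem~\ref{main} is not claimed to be the least possible. For a time-dependent system on one prescribed segment, the adjoint and convex tests may apply when this theorem does not.

2) For large time, Theorem~\ref{equil} reduces the question exactly to the homogeneous system, but gives no finite algebraic test for that system.

3) All the statements about \eqref{sys} are local. In particular, Theorem~\ref{method} concerns endpoints near an equilibrium and does not assert convergence of the descent method of \cite{Fom}.

\section{Conclusion}

The paper extends the test for controllability by the first approximation to systems with a Lipschitz, directionally differentiable right-hand side. The test is necessary and sufficient for controllability at a linear rate at an equilibrium, and on all subsegments of an arbitrary trajectory. For small time at an equilibrium it becomes a rank condition that is computed from quasidifferentials in at most $n$ steps. If a piecewise smooth system satisfies this condition, the control joining two nearby points is found by a geometrically convergent iteration.

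\end{document}
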